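# The Linear Relaying Capacity of the Gaussian Relay Channel with Intersymbol Interference Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-node, single-antenna Gaussian relay channel whose links are finite impulse response filters with rational taps. The relay is linear and may be time-varying. We prove that there is an absolute constant $\delta>0$ such that no algorithm approximates the linear relaying capacity of every such channel to within $\delta$. This holds for strictly causal and for noncausal relays, with filter orders and gains unrestricted. Hence the capacity has no finite-letter characterization that can be evaluated from the taps. A coarser approximation is possible: an assignment problem between subbands determines the capacity of every such channel to within 1.4 bits.

***Index Terms*—** Linear Gaussian relay channel, intersymbol interference, finite-letter characterization, subband pairing, nonlocal games

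## 1. Introduction

The best rate of a linear relay is defined by a limit of non-convex matrix problems, and the basic question is whether the limit can be removed. El Gamal, Mohseni and Zahedi [1] removed it for the frequency-division Gaussian relay channel and left the general channel open. Later work treated the minimum energy per bit under rank-one signalling [2], and the design of linear time-invariant (LTI) relays under intersymbol interference (ISI) [3]. Sung and Kim [4] showed that, on a flat channel, the best noncausal LTI relay amplifies and forwards on at most eight subbands. They noted that their argument fails under ISI and leaves only an infinite-letter expression. One could still hope for a finite-letter formula under ISI, even for the full linear class of [1]. The three links are diagonal in the same basis, and for fixed-gain multicarrier relays the best unitary processing is just a pairing of subcarriers [5].

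We show that for the full linear class this hope fails. Subband pairing is optimal up to a constant gap (Theorem 2), but below a certain absolute precision, approximating the capacity from the taps is as hard as the halting problem (Theorem 4).

The one deep result we use is the constant-question form of $\mathrm{MIP}^*=\mathrm{RE}$ [6], due to Natarajan and Zhang [7]. The idea of letting the block length serve as the dimension of a quantum strategy appears in Wydaeghe [9], who proves that the unrestricted capacity of a Gaussian network with many relays is uncomputable. There the game is stored in the topology. Here there is one relay with one antenna, and the link operators commute. We store the game in the magnitudes of the three frequency responses, and the relay itself creates the noncommuting structure.

**Notations:** Matrices are real. The norms $\|A\|$, $\|A\|_{op}$ and $\|A\|_*$ are the Frobenius, operator and nuclear norms, $\sigma_i(A)$ are the singular values, and $\tau$ is the trace divided by the dimension. We put $\langle A,B\rangle=\mathrm{tr}(A^TB)$ and $\Lambda(A)=\frac12\log\det(I+AA^T)$. Logarithms are natural. All constants implied by $O(\cdot)$ are absolute. A *measurement* is a finite family of orthogonal projections, possibly zero, that sum to $I$.

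## 2. System Model and Background

The relay and the destination receive

$$y_r=h_1*x_s+w_r,\qquad y_d=h_0*x_s+h_2*x_r+w_d .$$

Here $h_0,h_1,h_2$ are real causal finite impulse response (FIR) filters of order at most $L$, with frequency responses $\hat h_0,\hat h_1,\hat h_2$. The noises are independent, white and Gaussian. The noise variances and both power limits equal one, since other values can be absorbed in the taps.

For block length $n$, let $H_0,H_1,H_2$ be the $n\times n$ Toeplitz matrices of the links. The source is Gaussian with covariance $VV^T$, and the relay sends $x_r=Dy_r$. The pair $(V,D)$ is *feasible* if

$$\|V\|^2\le n,\qquad \|DH_1V\|^2+\|D\|^2\le n. \tag{1}$$

With $H=H_0+H_2DH_1$ and $K_d=I+H_2DD^TH_2^T$, its mutual information is

$$\mathcal I(V,D)=\Lambda(K_d^{-1/2}HV)=\Lambda([\,HV\ \ H_2D\,])-\Lambda(H_2D). \tag{2}$$

Let $\mathcal I_n^{sc}$ be the maximum of (2) over feasible pairs with $D$ strictly lower triangular, as in [1]. Let $\mathcal I_n^{nc}$ be the maximum with $D$ unrestricted. Two blocks separated by $L$ idle symbols do not interact, so by Fekete's lemma the *linear relaying capacity*

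$$C=\lim_{n\to\infty}\frac{\mathcal I_n}{n}=\sup_n\frac{\mathcal I_n}{n+L} \tag{3}$$

exists in both cases. We write $C_{sc}\le C_{nc}$ for the two values. To compare nearby channels we use

$$|\Lambda(A)-\Lambda(B)|\le\|A-B\|_*,\qquad \|AB\|_*\le\|A\|\,\|B\|. \tag{4}$$

The first bound follows from Mirsky's inequality $\sum_i|\sigma_i(A)-\sigma_i(B)|\le\|A-B\|_*$.

We will need the following result. A *test* over an alphabet $\mathcal A$ is a triple $(x,y,\mathcal R)$ consisting of two questions and a set $\mathcal R\subseteq\mathcal A^2$ of accepted answer pairs.

**Theorem 1** ([7]; see also [8, Theorem 3.2 and its proof]). *There are an integer $q$ and an algorithm that maps each Turing machine to a finite alphabet $\mathcal A$ and $q$ tests, with the following properties.*

*(a) If the machine halts, there are measurements $A^x=(A^x_a)_{a\in\mathcal A}$ on a common finite-dimensional space such that, in every test, $A^x$ commutes with $A^y$ and $A^x_aA^y_b=0$ for all $(a,b)\notin\mathcal R$.*

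*(b) If it does not halt, then for all finite-dimensional measurements $A^x$ some test has $\sum_{(a,b)\notin\mathcal R}\tau(A^x_aA^y_b)\ge\frac12$.*

This is the synchronous protocol with constant-length questions, a perfect oracularizable strategy in the halting case, and soundness $\frac12$. The tests are the question pairs that are asked and on which rejection is possible, padded to exactly $q$. In (a) we have passed to an irreducible summand and written complex matrices as real ones of twice the size. Part (b) is soundness against maximally entangled strategies. Note that $q$ does not depend on the machine.

## 3. Linear Time-Varying Relaying

### 3.1. Reduction to parallel channels

A *parallel channel* $\mathsf P$ of size $F$ is a triple of diagonal matrices $H_r=\mathrm{diag}(g_{r1},\dots,g_{rF})$, $r=0,1,2$, with nonnegative entries. Let $\mathcal I^*(\mathsf P)$ be the maximum of (2) under (1) with $n=F$ and $D$ unrestricted. Let $k\mathsf P$ be the channel in which each subchannel is repeated $k$ times. We view $g_r$ as a step function, equal to $g_{rf}$ on the band $[\pi(f-1)/F,\pi f/F]$. An FIR channel is *$\beta$-close* to $\mathsf P$ if

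$$\frac1\pi\int_0^\pi\big(|\hat h_r(\omega)|-g_r(\omega)\big)^2d\omega<\beta^2,\qquad r=0,1,2.$$

For even $n>L$, consider the $n\times n$ circulant matrices of the links. Each is an orthogonal circulant times a matrix that is diagonal in the real Fourier basis, with entries $|\hat h_r(\omega_j)|$. Here $\omega_j=2\pi\lfloor j/2\rfloor/n\in[\pi(j-1)/n,\pi j/n]$. The three orthogonal factors can be absorbed at the destination, the relay input and the relay output. The result is a parallel channel $\mathsf P_n$. The Toeplitz matrices of size $n-L$ are corners of the circulants, so zero padding and data processing give

$$\mathcal I^{nc}_{n-L}\le\mathcal I^*(\mathsf P_n). \tag{5}$$

In the other direction, call a feasible scheme for $J$ successive uses of $k\mathsf P$ *regular* if $V=vI$, $\|D\|_{op}^2\le\frac12$, and the relay output in each use depends only on earlier uses.

**Lemma 1.** *Let an FIR channel be $\beta$-close to $\mathsf P$, and let $\bar g\ge1$ bound the gains of $\mathsf P$. If a regular scheme has rate $R$ per dimension, then $C_{sc}\ge R-O(\bar g\beta)$.*

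*Proof:* By taking copies of the scheme, we may assume that $k$ is large and even. Put $n=JkF$. Let $\bar H_r$ consist of $J$ diagonal copies of the circulant of size $kF$, with the moduli $|\hat h_r(\omega_j)|$ replaced by the gains of $k\mathsf P$. The Toeplitz and block-circulant matrices differ in a number of entries that does not grow with $k$. Convergence of Riemann sums therefore gives $\|H_r-\bar H_r\|\le\beta\sqrt n$ for large $k$.

The changes of coordinates act within blocks, so $D$ is strictly lower triangular in time. Since $\|D\|^2\le n/2$,

$$v\|DH_1\|\le\sqrt{n-\|D\|^2}+\beta\sqrt{n/2}\le(1+\beta)\sqrt{n-\|D\|^2}.$$

Dividing $V$ by $1+\beta$ thus makes the scheme feasible for the true channel, at a cost of at most $n\beta$. Passing from $\bar H_r$ to $H_r$ changes the matrices in (2) by the terms $(H_0-\bar H_0)V$, $(H_2-\bar H_2)DH_1V$, $\bar H_2D(H_1-\bar H_1)V$ and $(H_2-\bar H_2)D$. Each has nuclear norm at most $\bar g\beta n$, and (4) applies. ∎

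For upper bounds on a parallel channel of size $n$, put

$$K_s=I+H_1D^TDH_1,\qquad M=K_d^{-1/2}HK_s^{-1/2}.$$

Adding the constraints in (1) gives $\|K_s^{1/2}V\|^2\le2n$. By water-filling,

$$\mathcal I(V,D)\le\max_{\mu_i\ge0,\ \sum\mu_i\le2n}\ \frac12\sum_i\log\big(1+\mu_i\sigma_i^2(M)\big). \tag{6}$$

### 3.2. The capacity to within a constant

Define the pairing value of $\mathsf P$ by

$$W(\mathsf P)=\frac1F\max_{\phi}\sum_f\gamma_{f\phi(f)},\qquad \gamma_{ff'}=\log^+\max\{\min(g_{1f},g_{2f'}),\ g_{0f}1_{f=f'}\},$$

where $\phi$ ranges over permutations. Birkhoff's theorem gives $W(k\mathsf P)=W(\mathsf P)$, and $W$ is 1-Lipschitz in the gains for the maximum norm. Comparing common refinements shows that $W_\infty=\lim_n W(\mathsf P_n)$ exists and that

$$|W(\mathsf P_n)-W_\infty|\le\frac\pi n\max_r\sum_t t\,|h_r[t]|.$$

So $W_\infty$ is computable from the taps.

We now bound (6) in terms of $W=W(\mathsf P)$, for $\mathsf P$ of size $n$. We may assume $H_1,H_2\succeq I$. Indeed, if smaller gains are raised to one, giving $\tilde H_1,\tilde H_2$, then $W$ is unchanged. The relay matrix $\tilde H_2^{-1}H_2DH_1\tilde H_1^{-1}$ delivers the same signal with no more noise or power.

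By assignment duality there are $a_f,b_f\ge0$ with $a_f+b_{f'}\ge\gamma_{ff'}$ and $\sum_f(a_f+b_f)=nW$. For $t\ge0$ let

$$u(t)=\min\Big\{t,\ \min_f\big[a_f+(t-\log g_{1f})^+\big]\Big\},\qquad v(t)=t-u(t).$$

Both functions are nonnegative and nondecreasing. They satisfy $u(\log g_{1f})\le a_f$ and $v(\log g_{2f})\le b_f$. Write $H_r^u=\exp u(\log H_r)$, and similarly for other exponents. With $A_1=\mathrm{diag}(e^{a_f})$ and $A_2=\mathrm{diag}(e^{b_f})$,

$$H_0\preceq A_1A_2,\qquad H_1A_1^{-1}\preceq H_1^v,\qquad H_2A_2^{-1}\preceq H_2^u. \tag{7}$$

The quantity

$$\Xi=\det K_s\det(K_d+HK_s^{-1}H^T)=\det K_d\det(K_s+H^TK_d^{-1}H)$$

does not decrease if $K_s$ is replaced by $K=A_1^2+H_1D^TDH_1$. Put $E_0=DH_1^2A_1^{-2}D^T$. Then $\det K=\det A_1^2\det(I+E_0)$ and

$$HK^{-1}H^T\preceq2A_2^2+2H_2E_0(I+E_0)^{-1}H_2 .$$

Let $E=DH_1^{2v}D^T$ and $\Psi=3H_2^{-2u}+2E(I+E)^{-1}$. Using $I\preceq A_2^2$ and (7), we obtain

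$$\begin{aligned}\Xi&\le e^{2nW}\det(I+E)\,\det H_2^{2u}\,\det(\Psi+DD^T)\\&=e^{2nW}\det\big(3I+(3I+2H_2^{2u})E\big)\det(I+D^T\Psi^{-1}D).\end{aligned}$$

Since $E\succeq DD^T$, we have $\Psi\succeq2D(I+D^TD)^{-1}D^T$, and hence $D^T\Psi^{-1}D\preceq\frac12(I+D^TD)$. Therefore

$$\tfrac12\log\Xi\le nW+\tfrac n2\log\tfrac{15}2+\Lambda(H_2^uDH_1^v)+\Lambda(D). \tag{8}$$

Next, $\Lambda(D)\le\Lambda(H_2^vDH_1^u)$, and the submodularity of $\log\det$ gives

$$\Lambda(H_2^uDH_1^v)+\Lambda(H_2^vDH_1^u)\le\Lambda(DH_1)+\Lambda(H_2D). \tag{9}$$

To verify (9), let $\psi(y)=\log\det(Z_y^TZ_y)$, where $Z_y=\mathrm{diag}(e^{y/2})\binom{I}{D}$ and $y\in\mathbb R^{2n}$. Put $t=(\log g_1,\log g_2)$ and $y_0=(-2\log g_1,0)$. If $\Pi$ projects onto the range of $Z_y$, the mixed derivative of $\psi$ in the directions $u(t)$ and $v(t)$ is

$$\tfrac12\sum_{i,j}\Pi_{ij}^2\big(u(t_i)-u(t_j)\big)\big(v(t_i)-v(t_j)\big)\ge0 .$$

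Thus $\psi(y_0+2u(t))+\psi(y_0+2v(t))\le\psi(y_0)+\psi(y_0+2t)$. Adding $2\log\det H_1$ to both sides and halving gives (9).

The right side of (9) equals $\frac12\log(\det K_s\det K_d)$. Hence (8) yields

$$\det(I+MM^T)\le(15/2)^ne^{2nW}. \tag{10}$$

**Theorem 2.** *Every FIR relay channel satisfies*

$$W_\infty-\tfrac12\log3\le C_{sc}\le C_{nc}\le W_\infty+\log4 .$$

*In particular, for rational taps both capacities can be computed to within 1.4 bits.*

*Proof:* *(Converse)* We have $1+\mu\sigma^2\le e^{\mu/e}(1+\sigma^2)$ and $\frac{15}2e^{2/e}<16$. So (6) and (10) give $\mathcal I^*(\mathsf P_n)\le n(W(\mathsf P_n)+\log4)$. Now use (5).

*(Achievability)* Take an optimal permutation $\phi$ for $\mathsf P_F$ and set $V=I$. Consider each pair $(f,\phi(f))$ whose weight is positive and is not attained by the direct link. The relay forwards subchannel $f$ on subchannel $\phi(f)$ of the next use, with gain $1/(\sqrt2\max(g_{1f},g_{2\phi(f)}))$. This scheme is regular, and $K_d\preceq\frac32I$.

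Over $J$ uses, the inputs and outputs matched by pairs of positive weight select a square submatrix of $H$ that is triangular in time. Its diagonal entries are $g_{0f}$ for direct pairs and $\min(g_{1f},g_{2\phi(f)})/\sqrt2$ for relayed pairs. By the Cauchy–Binet formula, the rate is at least $(1-1/J)W(\mathsf P_F)-\frac12\log3$. Apply Lemma 1 and let $J,F\to\infty$.

Finally, half the length of the interval is $\frac14\log_248<1.4$ bits. ∎

For flat links, a constant-gap result for amplify-and-forward is due to Chang, Chung and Lee [10].

### 3.3. A channel that compares measurements

Fix $c=1/25$. Suppose we are given labels $\lambda_1,\dots,\lambda_m$ with $m\ge2$, and a list $\mathcal L=(w^1,\dots,w^Q)$ of words in $\mathcal A^m$. Let $\mathcal C$ be the set of pairs $i<j$ that are consecutive occurrences of the same label.

A *chain* for $\mathcal L$ is a sequence of measurements $P^1,\dots,P^m$ on some $\mathbb R^d$ with two properties:

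- $P^i$ commutes with $P^{i+1}$;
- $\tau(P^i_aP^{i+1}_b)$ is the fraction of words in $\mathcal L$ with $(w_i,w_{i+1})=(a,b)$.

The score of a chain measures how well measurements with equal labels agree:

$$\nu(P)=\frac1m\sum_{(i,j)\in\mathcal C}c^{2(j-i)}\sum_a\tau(P^i_aP^j_a),\qquad \nu(\mathcal L)=\sup_P\nu(P). \tag{11}$$

We build a channel whose capacity reveals $\nu(\mathcal L)$. Put $\ell_0=2m|\mathcal A|$. Choose distinct integer *levels* $\ell(i,a)\in[\ell_0,2\ell_0]$ such that

$$\ell(j,b)=\ell(i,a)+1\iff(i,j)\in\mathcal C\text{ and }a=b. \tag{12}$$

It suffices to give each label–letter pair a run of consecutive integers and to leave gaps between the runs.

Let $0<\epsilon\le1/64$. The parallel channel $\mathsf P$ has $m$ groups of $Q$ subchannels. Subchannel $p$ of group $i$ has gains

$$g_1=\epsilon^{-\ell(i,w^p_i)},\qquad g_2=\epsilon^{-\ell(i-1,w^p_{i-1})},\qquad g_0=c\sqrt{g_1g_2}\;1_{i\ne1}, \tag{13}$$

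where the index $0$ means $m$.

Consider $k\mathsf P$, and put $d=kQ$ and $n=md$. At the relay output and the destination, rename group $i+1$ as *output group* $i$, cyclically. Let $E^i_a$ be the coordinate projection in $\mathbb R^d$ onto the words with $w_i=a$. Then

$$H_1=H_2=\Gamma=\bigoplus_i\sum_a\epsilon^{-\ell(i,a)}E^i_a,\qquad H_0=\Gamma^{1/2}N\Gamma^{1/2},$$

where $N$ has blocks $cI_d$ in positions $(i,i+1)$ for $i<m$, and zeros elsewhere. Let $\Pi_\ell$ be the projection onto the eigenspace of $\Gamma$ for $\epsilon^{-\ell}$, with $\Pi_\ell=0$ if $\ell$ is unused. Define

$$R_0=\tfrac1n\log\det\Gamma-\tfrac12\log2,$$

which does not depend on $k$.

Let $\mathcal U$ be the group of orthogonal matrices commuting with $\Gamma$. Its elements are the matrices $U=\bigoplus_iU_i$ with $U_i$ commuting with $E^i$. For $U\in\mathcal U$ put

$$G=(I+U^TN)^{-1}-I,\qquad B=\sum_\ell\Pi_{\ell+1}G^T\Pi_\ell .$$

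Then $G$ is strictly upper block triangular, $B$ is strictly lower block triangular, and $\|B\|_{op}\le\|G\|_{op}\le1/24$.

With $S_1=I$ and $S_{i+1}=S_iU_i^T$, the blocks of $G$ are $(-c)^{j-i}S_i^TS_j$ for $i<j$. Set $P^i_a=S_iE^i_aS_i^T$. Conjugation by $S_{i+1}$ carries $(E^i,E^{i+1})$ to $(P^i,P^{i+1})$, so $P$ is a chain. By (12),

$$\mathrm{tr}(GB)=\|B\|^2=n\,\nu(P). \tag{14}$$

Conversely, every score arises in this way. Given a chain, take copies of it so that $Q$ divides its dimension. Commuting pairs of measurements with equal joint ranks are orthogonally conjugate, so some $S_{i+1}$ carries $(E^i,E^{i+1})$ to $(P^i,P^{i+1})$. Conjugate the chain so that $S_2=I$. Then put $S_1=I$, $U_i=S_{i+1}^TS_i$ for $i<m$, and $U_m=I$.

**Lemma 2.** *Regular schemes achieve the rate $R_0+2\epsilon\nu(\mathcal L)-O(\epsilon^{3/2})$.*

*Proof:* Given a chain, take the corresponding $U$ and set

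$$D=\Gamma^{-1/2}U(I+4\epsilon B)\Gamma^{-1/2}. \tag{15}$$

Since $\Gamma^{1/2}B\Gamma^{-1/2}=\epsilon^{-1/2}B$,

$$\Gamma D=U(I+4\epsilon^{1/2}B),\qquad D\Gamma=U(I+4\epsilon^{3/2}B).$$

Also $\|D\|_{op}\le2\epsilon^2$ and $\mathrm{tr}B=\mathrm{tr}B^2=0$. Hence some $V=(1-O(\epsilon^3))I$ is feasible. Using $|\det(N+U)|=1$, (14) and the series for the logarithm,

$$\begin{aligned}\log|\det H|&=\log\det\Gamma+\log\det\big(I+4\epsilon(I+G)B\big)\\&=\log\det\Gamma+4\epsilon\|B\|^2+O(\epsilon^2n),\\ \log\det K_d&=\log\det\big(2I+4\epsilon^{1/2}(B+B^T)+16\epsilon BB^T\big)\\&=n\log2+4\epsilon\|B\|^2+O(\epsilon^{3/2}n).\end{aligned}$$

Therefore

$$\mathcal I\ge\log|\det HV|-\tfrac12\log\det K_d\ge n\big(R_0+2\epsilon\nu(P)-O(\epsilon^{3/2})\big).$$

It remains to make the scheme causal. Run copies $t=0,\dots,J-m-1$ of it over $J$ uses. Copy $t$ occupies input group $i$ in use $t+i$ and output group $i$ in use $t+i+1$.

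For $i<m$, output group $i$ and input group $i+1$ of a copy then share the same subchannels in the same use. Output group $m$ has no direct link. So each copy sees exactly the channel above, and the copies do not interfere. Since $D$ is block lower triangular, every relay output depends only on earlier uses. Let $J\to\infty$. ∎

The main step is the matching converse. Its error term must be independent of both the block length and the alphabet.

**Lemma 3.** *For every $k$, $\ \mathcal I^*(k\mathsf P)\le n\big(R_0+2\epsilon\nu(\mathcal L)+O(\epsilon^{3/2})\big)$.*

*Proof:* *Step 1: coordinates.* Let $D$ be arbitrary, and put $T=\Gamma^{1/2}D\Gamma^{1/2}$ and

$$K_\pm=\Gamma^{\pm1}+T^T\Gamma^{\pm1}T .$$

Diagonalize these two positive definite forms simultaneously and scale the columns. This gives an invertible $X$ and a positive $\Theta=\mathrm{diag}(\theta_j)$ with $X^TK_\pm X=2\Theta^{\pm1}$. Comparing the two forms shows that $\epsilon^{-\ell_0}\le\theta_j\le\epsilon^{-2\ell_0}$.

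Choose $U\in\mathcal U$ to minimize $\|TX-UX\|$, and let $G,B$ be the associated matrices. Put

$$Z=U^TTX,\qquad\Delta=Z-X,\qquad Y=Z+G\Delta .$$

Then $(N+T)X=(N+U)Y$. The columns of $X$ and $Z$ satisfy $x_j^T\Gamma^{\pm1}x_j+z_j^T\Gamma^{\pm1}z_j=2\theta_j^{\pm1}$. Hence

$$\sum_\ell\kappa_{\ell j}\big(\|\Pi_\ell x_j\|^2+\|\Pi_\ell z_j\|^2\big)=2,\qquad\kappa_{\ell j}=\tfrac12\big(\theta_j\epsilon^{\ell}+\theta_j^{-1}\epsilon^{-\ell}\big)\ge1. \tag{16}$$

*Step 2: reduction to $X$ and $Y$.* For $\eta>0$ let

$$\Phi_\eta(A)=\sum_i\log\max(\sigma_i(A),\eta)=\max_{0\le p\le n}\big[\log\|\wedge^pA\|_{op}+(n-p)\log\eta\big].$$

The second expression shows that $\Phi_{\eta_1\eta_2}(A_1A_2)\le\Phi_{\eta_1}(A_1)+\Phi_{\eta_2}(A_2)$. By (6) and Jensen's inequality,

$$\mathcal I\le\Phi_\eta(M)+\tfrac n2\log(2+\eta^{-2}).$$

Now $K_s=\Gamma^{1/2}K_-\Gamma^{1/2}$, and $K_d$ has the same eigenvalues as $\Gamma^{-1/2}K_+\Gamma^{-1/2}$. So, for some orthogonal $O_1,O_2,O_3$,

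$$M=O_1\,\Gamma^{1/2}X(2\Theta)^{-1/2}\,O_2\,\Gamma^{1/2}(N+U)\,Y(\Theta/2)^{1/2}\,O_3 .$$

Use the threshold $1/e$ for $X$ and $Y$, and the least singular value for every other factor. The product of these thresholds is

$$\eta\ge\frac{1-c}{2e^2}\,\epsilon^{-\ell_0/2}\ge\frac1{16\epsilon}.$$

The determinants of $\Theta$ cancel. Writing $\Phi=\Phi_{1/e}$, we get

$$\mathcal I\le nR_0+\Phi(X)+\Phi(Y)+O(\epsilon^2n). \tag{17}$$

If $O_A$ is an orthogonal polar factor of $A$, the inequality $\log\max(\sigma,1/e)\le\sigma-1$ gives

$$2\Phi(A)\le\|A\|^2-n-\|A-O_A\|^2. \tag{18}$$

*Step 3: stability.* Let $\ell_j$ be an integer nearest to $\log_{1/\epsilon}\theta_j$. For a matrix $A$ with columns $a_j$, let $A'$ have columns $a_j'=\Pi_{\ell_j}a_j$, and let $A''=A-A'$. Define

$$\xi^2=\|X-O_X\|^2+\|Y-O_Y\|^2+\|X''\|^2+\|Z''\|^2 .$$

We claim that

$$\|\Delta\|\le5\xi,\qquad\|Z'-O_Y\|\le2\xi. \tag{19}$$

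Let $J_\ell$ be the coordinate projection onto $\{j:\ell_j=\ell\}$. For any orthogonal $O$, expanding the squares gives $\sum_\ell\|O^T\Pi_\ell O-J_\ell\|^2=2\|O''\|^2$. Let $U_*\in\mathcal U$ consist of polar factors of the blocks $\Pi_\ell O_YO_X^T\Pi_\ell$. These blocks are contractions, so

$$\begin{aligned}\|O_Y-U_*O_X\|^2&=2n-2\sum_\ell\|\Pi_\ell O_YO_X^T\Pi_\ell\|_*\le2n-2\sum_\ell\|\Pi_\ell O_YO_X^T\Pi_\ell\|^2\\&=\sum_\ell\|O_X^T\Pi_\ell O_X-O_Y^T\Pi_\ell O_Y\|^2\le2\big(\|O_X''\|+\|O_Y''\|\big)^2 .\end{aligned}$$

The triangle inequality gives

$$\|O_X''\|\le\|X-O_X\|+\|X''\|,\qquad\|O_Y''\|\le\|Z-O_Y\|+\|Z''\|,$$

and $\|Z-O_Y\|\le\|Y-O_Y\|+\|\Delta\|/24$. By the choice of $U$,

$$\|\Delta\|\le\|Z-U_*X\|\le\|Z-O_Y\|+\|O_Y-U_*O_X\|+\|X-O_X\|\le3\sqrt2\,\xi+\frac{1+\sqrt2}{24}\|\Delta\| .$$

This proves the first bound in (19). The second follows from $\|Z'-O_Y\|\le\|Z''\|+\|Z-O_Y\|\le(\sqrt2+5/24)\xi$.

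*Step 4: one column at a time.* Since $\Pi_\ell G\Pi_\ell=0$, we have $\langle Z',G\Delta'\rangle=0$. By (19),

$$2\langle Z'',G\Delta\rangle+\|G\Delta\|^2\le\big(\tfrac{10}{24}+\tfrac{25}{576}\big)\xi^2\le\tfrac12\xi^2 .$$

Expanding $\|Y\|^2$ in (18) therefore gives

$$2\Phi(X)+2\Phi(Y)+\tfrac12\xi^2\le\|X\|^2+\|Z\|^2-2n+\|X''\|^2+\|Z''\|^2+2\langle G^TZ',Z''-X''\rangle. \tag{20}$$

Fix $j$ and write $\theta_j=\epsilon^{-\ell_j}\rho^{\pm1}$ with $1\le\rho\le\epsilon^{-1/2}$. For $\ell\ne\ell_j$ we have $\kappa_{\ell j}\ge\epsilon^{-|\ell-\ell_j|}/(2\rho)\ge4$. Substitute (16), and complete the squares in $\Pi_\ell x_j$ and $\Pi_\ell z_j$ for $\ell\ne\ell_j$. Column $j$ then contributes to the right side of (20) at most

$$-\frac{(\rho-1)^2}{2\rho}\|z_j'\|^2+\sum_{\ell\ne\ell_j}\frac{2}{\kappa_{\ell j}-2}\|\Pi_\ell G^Tz_j'\|^2 .$$

The terms of this sum are of three kinds.

- For $\ell=\ell_j-1$ the term vanishes, by (12) and the triangularity of $G$.
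- For $|\ell-\ell_j|\ge2$ the coefficient is at most $8\epsilon^{3/2}$. These terms total at most $8\epsilon^{3/2}\|z_j'\|^2$.
- For $\ell=\ell_j+1$ the vector is $Bz_j'$, and the coefficient is at most
$$\frac{4\epsilon\rho}{1-4\sqrt\epsilon}\le4\epsilon+32\epsilon^{3/2}+8\epsilon(\rho-1).$$

Moreover,

$$8\epsilon(\rho-1)-\frac{(\rho-1)^2}{2\rho}\le32\epsilon^2\rho\le32\epsilon^{3/2}.$$

So the column contributes at most $4\epsilon\|Bz_j'\|^2+O(\epsilon^{3/2})\|z_j'\|^2$. Sum over $j$, using $\|Z'\|^2\le2n$ from (16) and $\|BZ'\|\le\|B\|+\xi/12$ from (19). Since $\|B\|^2\le n$,

$$2\Phi(X)+2\Phi(Y)\le4\epsilon\big(\|B\|+\xi/12\big)^2-\tfrac12\xi^2+O(\epsilon^{3/2}n)\le4\epsilon\|B\|^2+O(\epsilon^{3/2}n).$$

The lemma now follows from (14) and (17). ∎

These two estimates transfer to FIR channels.

**Theorem 3.** *There is an absolute constant $K_0$ with the following property. From the labels, the list $\mathcal L$ and a rational $\epsilon\in(0,1/64]$, one can compute an FIR relay channel with rational taps such that*

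$$|C-R_0-2\epsilon\,\nu(\mathcal L)|\le K_0\,\epsilon^{3/2}\qquad\text{for }C=C_{sc}\text{ and for }C=C_{nc}.$$

*Proof:* Put $\bar g=\epsilon^{-2\ell_0}$ and $\beta=\epsilon^2/\bar g$. Choose cosine polynomials $p_0,p_1,p_2$ with rational coefficients such that $\frac1\pi\int_0^\pi(p_r-g_r)^2<\beta^2$, and $|p_1|<g_{1f}$ on each closed band $f$. They exist by the Weierstrass theorem, after $g_1$ is approximated from below by a positive continuous function. They can be found by enumeration, because the conditions are strict inequalities between computable numbers. A common delay turns them into causal FIR filters, and the resulting channel is $\beta$-close to $\mathsf P$.

*(Achievability)* Combine Lemmas 1 and 2.

*(Converse)* Let $n=kmQ$ with $k$ large and even. The diagonal matrices $H_r$ of $\mathsf P_n$ and $\bar H_r$ of $k\mathsf P$ satisfy $\|H_r-\bar H_r\|\le\beta\sqrt n$ and $H_1\preceq\bar H_1$. Let $(V,D)$ be feasible for $\mathsf P_n$, and put $\bar V=\bar H_1^{-1}H_1V$. Then $(\bar V,D)$ is feasible for $k\mathsf P$ and has the same relay input.

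Since $\bar H_1\succeq I$, we have $\|V-\bar V\|_*\le\beta n$. By (2) and (4), the two mutual informations differ by $O(\bar g\beta n)=O(\epsilon^2n)$. Apply Lemma 3 and (5). ∎

### 3.4. Uncomputability of the capacity

Take a Turing machine and its tests $(x_e,y_e,\mathcal R_e)$, $e=1,\dots,q$, from Theorem 1. If some $\mathcal R_e$ is empty, the machine does not halt, so assume that none is. Put $m=3q$ and use the labels

$$x_1,\ y_1,\ *,\ x_2,\ y_2,\ *,\ \dots,\ x_q,\ y_q,\ *,$$

where $*$ is a new symbol. Call a word *admissible* if $(w_{3e-2},w_{3e-1})\in\mathcal R_e$ and $w_{3e}=a_0$ for every $e$, where $a_0$ is a fixed letter. Let $\mathcal W$ be the set of admissible words, and put

$$\bar\nu=\frac1m\sum_{(i,j)\in\mathcal C}c^{2(j-i)}\le1,\qquad\zeta=\frac{c^{2m}}{16m^3},\qquad Q_0=\lceil2/\zeta\rceil\,|\mathcal W| .$$

The constant $\zeta$ is absolute.

**Lemma 4.** *If the machine halts, some list of at most $Q_0+|\mathcal W|$ admissible words has $\nu(\mathcal L)\ge\bar\nu-\zeta/2$. Otherwise every list of admissible words has $\nu(\mathcal L)\le\bar\nu-\zeta$.*

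*Proof:* Suppose the machine halts. Take the measurements of Theorem 1(a), and let $A^*$ have $A^*_{a_0}=I$. Then

$$\mu(w)=\prod_e\tau\big(A^{x_e}_{w_{3e-2}}A^{y_e}_{w_{3e-1}}\big)$$

is a rational probability law on $\mathcal W$. In the sequence $P^i=A^{\lambda_i}$, consecutive measurements commute and have the pair marginals of $\mu$. The score of this sequence is $\bar\nu$.

List each word $w$ exactly $\lceil Q_0\mu(w)\rceil$ times. The length $Q$ lies between $Q_0$ and $Q_0+|\mathcal W|$. The empirical law of the list is a mixture of $\mu$, with weight $Q_0/Q$, and another rational law. The latter is realized by diagonal measurements. A direct sum with suitable multiplicities is therefore a chain, and its score is at least $(Q_0/Q)\bar\nu\ge\bar\nu-\zeta/2$.

Now suppose that a chain for an admissible list has score greater than $\bar\nu-\zeta$. Define

$$\mathrm{dist}(P,P')^2=\sum_a\tau\big((P_a-P_a')^2\big)=2-2\sum_a\tau(P_aP_a').$$

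By (11), $\mathrm{dist}(P^i,P^j)^2<1/(8m^2)$ for every $(i,j)\in\mathcal C$. Let $A^x$ be the measurement at the first occurrence of the label $x$. By the triangle inequality, every $P^i$ is at distance less than $1/\sqrt8$ from $A^{\lambda_i}$.

For a test $e$, consider the function

$$(P,P')\mapsto\Big(\sum_{(a,b)\notin\mathcal R_e}\tau(P_aP_b')\Big)^{1/2}=\Big(\frac1d\sum_{(a,b)\notin\mathcal R_e}\|P_aP_b'\|^2\Big)^{1/2}.$$

It is 1-Lipschitz in each argument, since $\sum_b\|AP_b'\|^2=\|A\|^2$ for every $A$. It vanishes at $(P^{3e-2},P^{3e-1})$. So its value at $(A^{x_e},A^{y_e})$ is less than $1/\sqrt2$, for every $e$. By Theorem 1(b), the machine halts. ∎

We can now state the main result.

**Theorem 4.** *There is an absolute constant $\delta>0$ such that no algorithm, given the rational taps of an arbitrary single-antenna FIR Gaussian relay channel, always returns a number in $[C_{sc}-\delta,\ C_{nc}+\delta]$. In particular, neither $C_{sc}$ nor $C_{nc}$ can be approximated to within $\delta$ on this class.*

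*Proof:* Fix a rational $\epsilon\in(0,1/64]$ with $K_0\sqrt\epsilon\le\zeta/8$, and put $\delta=\epsilon\zeta/8$. Suppose such an algorithm exists. Given a Turing machine, enumerate the finitely many lists of at most $Q_0+|\mathcal W|$ admissible words. For each list, build the channel of Theorem 3 and obtain an output $\hat C$. Then

$$\Big|\frac{\hat C-R_0}{2\epsilon}-\nu(\mathcal L)\Big|\le\frac\zeta8 .$$

By Lemma 4, the largest of these estimates is at least $\bar\nu-5\zeta/8$ if the machine halts, and at most $\bar\nu-7\zeta/8$ otherwise. Since $R_0$ and $\bar\nu$ are computable, this decides the halting problem. ∎

**Remark.**

(i) The theorem covers every class of linear relays between the strictly causal and the noncausal ones, including relays without delay. The achievability proof uses a white input, so the result persists if the source covariance must be a multiple of the identity.

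(ii) The constant $\delta$ is very small, and we have not evaluated it. The filter orders and gains grow with the Turing machine. We do not exhibit a single channel whose capacity is a noncomputable number.

(iii) The theorem makes no claim about flat channels, LTI relays or nonlinear relays.

**Corollary 1.** *The following hold for each of $C_{sc}$ and $C_{nc}$, on the class of FIR channels with rational taps.*

*(a) Every expression that an algorithm can evaluate from the taps, to any requested accuracy, differs from $C$ by more than $\delta/2$ on some channel.*

*(b) For every algorithm that lists valid rational upper bounds on $C$, there is a channel on which all listed bounds are at least $C+\delta$.*

*(c) No computable function $n_0$ of the taps satisfies $\max_{n\le n_0}\mathcal I_n/(n+L)\ge C-\delta$ on all channels.*

*Proof:* Part (a) is immediate. Each $\mathcal I_n$ is computable, because $e^{2\mathcal I_n}$ is the maximum of a rational function on a compact semialgebraic set defined over $\mathbb Q$. If (c) failed, we could compute that maximum and add $\delta/2$, contradicting Theorem 4. By (3), we can also list rational lower bounds converging to $C$. If (b) failed, we could run both lists until an upper and a lower bound were within $\delta$ of each other, again a contradiction. ∎

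It is instructive to compare this with [1] and [4]. There the objective splits into scalar terms of one common form, so a bounded number of modes suffices. In (13), by contrast, the relay wants to move group $i$ to group $i+1$, while the direct link keeps each frequency in place. The direct link thus ties all the relayed streams along a path. The relay may rotate streams of equal gain at no cost, and the products of these rotations along the path determine a small coherent gain. Optimizing that gain is a problem about projections of unbounded dimension. By Corollary 1(a), no formula of the type found in [1] and [4] can hold, even if its number of modes grows with the channel at any computable rate.

## 4. Numerical Examples

The smallest case can be checked in closed form. Take $m=2$, equal labels and one word, so that $\nu(\mathcal L)=c^2/2$. Let $T=\begin{pmatrix}1&0\\t&1\end{pmatrix}$. Relative to $t=0$, the quantity $\log|\det H|-\frac12\log\det K_d$ changes by

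$$\frac12\log\frac{(1-ct)^2}{1+t^2/(4\epsilon)} .$$

The maximum is at $t=-4\epsilon c$, which is the choice made in (15). Its value is $\frac12\log(1+4\epsilon c^2)$. This is $\epsilon c^2+O(\epsilon^2)$ per dimension, in agreement with the term $2\epsilon\nu(\mathcal L)$.

The Mermin–Peres magic square [11] shows why rotations matter. It gives 18 tests, each comparing the assignment of a row or column with one of its cells. A list of four words can run through the four valid assignments in every test, so the channel has $54\cdot4=216$ subbands. The real two-qubit solution of the square is a chain of score $\bar\nu$.

If $U$ is a signed permutation, all the $P^i$ are diagonal. Each coordinate then defines an admissible word. Since the square has no classical solution, this word disagrees with itself on some pair in $\mathcal C$, and the score is at most $\bar\nu-c^{2m}/m$. For small $\epsilon$, scheme (15) is therefore strictly better with a suitable rotation than with any signed permutation.

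## 5. Conclusion

For the single-antenna Gaussian relay channel with rational FIR links, subband pairing determines the linear relaying capacity to within 1.4 bits, and no algorithm determines it on all such channels to within a certain absolute constant. Dividing the band and amplifying on each piece thus remains approximately optimal under ISI, provided the relay may permute the pieces. The infinite-letter form of the exact capacity cannot be replaced by any computable formula.
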